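# A direct proof of the support function criterion for strict minimality of order 2 in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short direct proof of the second order sufficient condition of Jiménez and Novo for strict local minimality, which is formulated by means of support functions. The decision space is finite-dimensional, the feasible set is arbitrary, and the directionally differentiable objective takes values in a normed space ordered by a closed convex cone. Near each direction, a single positive linear functional of the objective is shown to grow at least quadratically on the feasible set, and a finite cover of the unit sphere finishes the proof. The same hypotheses thereby yield a stronger conclusion: the maximum of finitely many linear scalarizations has quadratic growth.

*Keywords:* Vector optimization; Strict local minimum; Second order sufficient optimality conditions; Support function; Linear scalarization

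## 1. Introduction

Second order sufficient conditions guarantee that the objective of a program moves away from its optimal value at a quadratic rate. Estimates of this kind underlie much of the stability theory of optimization problems and of the local analysis of algorithms.

For scalar programs, such conditions can be found in Hestenes [5], who formulates them by means of support functions, and in Ben-Tal and Zowe [1] and Studniarski [11]. Strict minima of order $m$ for vector problems were introduced by Jiménez [7]. Jiménez and Novo carried support functions over to multiobjective programs in [8] and to cone-ordered nonsmooth problems in [9]. The central result of the latter paper is [9, Theorem 5.1], from which its other second order conditions are derived. Ginchev, Guerraggio, and Rocca [4] and Ivanov [6] treat vector problems through nonlinear scalarizations, and Tuyen, Yao, Wen, and Xiao [12] consider multiobjective programs with $C^1$ data.

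The proof of [9, Theorem 5.1] is by contradiction. A preliminary lemma provides sequences of feasible points, of elements of the ordering cone, and of errors. A subsequence is extracted, and a limit argument in the image space, taken from the first order theory, shows that its direction is critical. An auxiliary function is then introduced and a second limit is split into two. The later proofs of related results in [6, Theorem 2], [12, Theorem 2.1], and [2] also start from a sequence that violates the growth estimate.

Our aim is to prove the full theorem without these steps. The key observation is that critical and noncritical directions lead to the same scalar inequality. For a critical direction the hypothesis supplies a functional that satisfies it, and for a noncritical one any functional separating the derivative from the negative cone will do, after scaling. Each case takes one line, and no result of [9] is used. The argument also shows that finitely many functionals suffice, which is strictly more than strict minimality (Example 4.3).

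The tools are classical. Working direction by direction and then covering the sphere is a familiar device in the scalar theory of Hadamard type derivatives (compare [3,4]). Growth measured by a positive functional that depends on the point appears in [6, Definition 17]. For the Pareto cone, the equivalence of strict minimality with growth of the largest component is known [7], [6, Proposition 4]. Our contribution is to combine these ideas into a direct proof of the support function theorem, with the finite conclusion for an arbitrary closed convex cone.

## 2. Notations and preliminaries

Throughout, $X\neq\{0\}$ is a finite-dimensional real normed space, $Y$ is a real normed space, and $D\subset Y$ is a closed convex cone. In [9] the cone is also pointed and has nonempty interior, but we need neither property. We write $B(x,\delta)$ for an open ball, $\lambda y$ for the value of $\lambda\in Y^*$ at $y$, and
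$$D^+=\{\lambda\in Y^*:\ \lambda d\ge0,\ \forall d\in D\}.$$

Given $f:X\to Y$ and an arbitrary set $M\subset X$, we consider the problem
$$\min\{f(x):\ x\in M\}.$$

**Definition 2.1** [7]. Let $m\ge1$ be an integer. A point $x_0\in M$ is a strict local minimum of order $m$, written $x_0\in\operatorname{strl}(m,f,M)$, if there are $\alpha,\delta>0$ such that
$$\|f(x)-f(x_0)+d\|\ge\alpha\|x-x_0\|^m,\qquad\forall x\in M\cap B(x_0,\delta),\ \forall d\in D.$$

For $x\ne x_0$ this says that $f(x)+D$ misses the ball $B(f(x_0),\alpha\|x-x_0\|^m)$, which is the form used in [9].

**Definition 2.2.** (a) The tangent cone $T(M,x_0)$ consists of the vectors $v$ for which there exist $t_n\to0^+$ and $u_n\to v$ with $x_0+t_nu_n\in M$.

(b) The first and second order directional derivatives of $f$ at $x_0$ are
$$df(x_0,v)=\lim_{(t,u)\to(0^+,v)}\frac{f(x_0+tu)-f(x_0)}{t},$$
$$d^2f(x_0,v)=\lim_{(t,u)\to(0^+,v)}\frac{f(x_0+tu)-f(x_0)-t\,df(x_0,u)}{t^2/2}.$$
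We call $f$ directionally differentiable at $x_0$ if the first limit exists for all $v$, and twice directionally differentiable if both do.

(c) We put $C(f,x_0)=\{v\in X:\ df(x_0,v)\in-D\}$. The nonzero elements of $T(M,x_0)\cap C(f,x_0)$ are called critical directions.

It is immediate from (b) that $df(x_0,tu)=t\,df(x_0,u)$ for $t\ge0$.

We use two textbook facts. One is the compactness of the unit sphere of $X$. The other is the strict separation of a point from a closed convex set [10, Theorem 3.4], which for the cone $-D$ reads
$$y\notin-D\quad\Longrightarrow\quad\lambda y>1\ \text{ for some }\lambda\in D^+.\tag{2.1}$$

## 3. Support functions

We need only part of the notion of support introduced in [9, Definition 3.1], and we give that part a name.

**Definition 3.1.** Let $x_0\in M$, $\lambda\in D^+$, and $F:X\to\mathbb R$. The pair $(\lambda,F)$ is a *minorant* for $f$ at $x_0$ on $M$ if

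1. $F(x)\le\lambda f(x)$ for all $x\in M$ near $x_0$;
2. $F(x_0)=\lambda f(x_0)$.

A *weak local support* in the sense of [9] is a minorant such that $F$ is directionally differentiable at $x_0$ and $dF(x_0,\cdot)\ge0$ on $T(M,x_0)$. If $(\lambda,F)$ is a minorant, so is $(s\lambda,sF)$ for every $s>0$.

## 4. Second order sufficient conditions

The following is the main result. Condition (4.1) is the one written $0\in\operatorname{lmin}(dF(x_0,\cdot),M-x_0)$ in [9]. Since every weak local support is a minorant, the statement contains [9, Theorem 5.1].

**Theorem 4.1.** *Let $X$ be finite-dimensional and let $f:X\to Y$ be directionally differentiable at $x_0\in M$. Suppose that for every $v\in T(M,x_0)\cap C(f,x_0)\setminus\{0\}$ there is a minorant $(\lambda,F)$ for $f$ at $x_0$ on $M$, with $F$ twice directionally differentiable at $x_0$, such that*
$$dF(x_0,x-x_0)\ge0\quad\text{for all }x\in M\text{ near }x_0,\tag{4.1}$$
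*and $d^2F(x_0,v)>0$. Then $x_0\in\operatorname{strl}(2,f,M)$. Moreover, there are $\lambda_1,\dots,\lambda_k\in D^+$ and $\delta>0$ such that*
$$\max_{1\le i\le k}\lambda_i\big(f(x)-f(x_0)\big)\ge\|x-x_0\|^2,\qquad\forall x\in M\cap B(x_0,\delta).\tag{4.2}$$

**Proof.** After translations, $x_0=0$ and $f(0)=0$, so $F(0)=0$ for every minorant. We claim that for each unit vector $v$ there are $\lambda\in D^+$ and $\varepsilon>0$ such that
$$\lambda f(tu)\ge t^2\qquad\text{whenever }0<t<\varepsilon,\ u\in B(v,\varepsilon),\ tu\in M.\tag{4.3}$$
In each of the following cases, $\varepsilon$ is taken sufficiently small.

(i) If $v\notin T(M,0)$, there are no such points $tu$, and $\lambda=0$ will do.

(ii) If $df(0,v)\notin-D$, choose $\lambda\in D^+$ with $\lambda\,df(0,v)>1$ by (2.1). Then $\lambda f(tu)\ge t\ge t^2$ by the definition of $df$.

(iii) Otherwise $v$ is critical. Scale its minorant so that $d^2F(0,v)>2$. By Definition 3.1, (4.1), and the definition of $d^2F$, in this order,
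$$\lambda f(tu)\ \ge\ F(tu)\ \ge\ F(tu)-t\,dF(0,u)\ \ge\ t^2.$$

Finitely many of the balls $B(v,\varepsilon)$ cover the unit sphere. Let $\lambda_1,\dots,\lambda_k$ be their functionals and $\delta$ their least radius. For $x\in M$ with $0<\|x\|<\delta$, (4.3) with $t=\|x\|$ and $u=x/t$ gives $\lambda_if(x)\ge\|x\|^2$ for some $i$, which proves (4.2). Fix $c>\max_j\|\lambda_j\|$. Then for every $d\in D$,
$$c\,\|f(x)+d\|\ \ge\ \lambda_i\big(f(x)+d\big)\ \ge\ \|x\|^2,$$
so Definition 2.1 holds with $\alpha=1/c$. □

**Remark 4.2.** (1) If there are no critical directions, only cases (i) and (ii) occur, and they give (4.3) with $t$ in place of $t^2$. The same proof then yields $x_0\in\operatorname{strl}(1,f,M)$, which is the sufficiency part of [9, Theorem 4.1].

(2) Separation is needed only for the additional conclusion (4.2). To obtain strict minimality alone, replace the inequality in (4.3) by
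$$c_v\|f(tu)+d\|\ge t^2,\qquad\forall d\in D,$$
for some $c_v>0$. In case (iii), any $c_v>\|\lambda\|$ works. In case (ii), the distance $r$ from $df(0,v)$ to $-D$ is positive, so $\|f(tu)/t+d/t\|\ge r/2$ for small $\varepsilon$, and $c_v=2/r$ works. The finite cover concludes as before.

(3) Inequality (4.2) shows that $x_0$ is a strict local Pareto minimum of order 2 for the finitely many objectives $\lambda_1f,\dots,\lambda_kf$, whatever the dimension of $Y$.

The next example shows that (4.2) does not follow from strict minimality of order 2, even in finite dimensions.

**Example 4.3.** Take $M=X=\mathbb R^2$ and $Y=\mathbb R\times\mathbb R^2$ with Euclidean norms, and let
$$D=D^+=\{(s,y):\ s\ge\|y\|\},\qquad f(x)=\big(\|x\|^2-\|x\|,\ x\big),\qquad x_0=0.$$
The function $f$ is twice directionally differentiable at $0$. For $x\ne0$, the functional $\lambda=(1,x/\|x\|)\in D^+$ has norm $\sqrt2$ and satisfies $\lambda f(x)=\|x\|^2$. Hence $\sqrt2\,\|f(x)+d\|\ge\|x\|^2$ for all $d\in D$, and $0\in\operatorname{strl}(2,f,M)$.

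Now let $\lambda_i=(a_i,b_i)\in D^+$, $i=1,\dots,k$, and choose a unit vector $u$ that is not a positive multiple of any $b_i$. If $\lambda_i\neq0$, then $a_i>\langle b_i,u\rangle$, and so
$$\lambda_if(tu)=a_it^2-\big(a_i-\langle b_i,u\rangle\big)t<0$$
for small $t>0$. Thus no finite family satisfies (4.2). In particular, the hypothesis of Theorem 4.1 is not necessary for strict minimality of order 2.

We close with the two multiplier rules of [9]. The scalarized objective and the Lagrangian themselves serve as minorants, so no auxiliary function has to be constructed.

**Corollary 4.4** (cf. [9, Corollary 5.4]). *Let $f$ be twice directionally differentiable at $x_0\in M$. Suppose that for every critical direction $v$ there is $\lambda\in D^+$ such that $\lambda\,df(x_0,x-x_0)\ge0$ for all $x\in M$ near $x_0$ and $\lambda\,d^2f(x_0,v)>0$. Then both conclusions of Theorem 4.1 hold.*

**Proof.** Take $F=\lambda f$. □

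Let $W$ and $Z$ be normed spaces, $g:X\to W$, $h:X\to Z$, $K\subset W$, and $Q\subset X$. Define $K^+$ in the same way as $D^+$, and put
$$S=\{x\in X:\ g(x)\in-K,\ h(x)=0\},$$
$$C(S,x_0)=\{v\in X:\ dg(x_0,v)\in\operatorname{cl}\operatorname{cone}(-K-g(x_0)),\ dh(x_0,v)=0\}.$$

**Corollary 4.5** (cf. [9, Theorem 5.9]). *Let $f$, $g$, and $h$ be twice directionally differentiable at $x_0\in M=S\cap Q$. Suppose that for every nonzero $v\in C(S,x_0)\cap T(Q,x_0)\cap C(f,x_0)$ there is $(\lambda,\mu,\nu)\in D^+\times K^+\times Z^*$ such that, with $L=\lambda f+\mu g+\nu h$,*

(a) *$\mu g(x_0)=0$;*

(b) *$dL(x_0,x-x_0)\ge0$ for all $x\in M$ near $x_0$;*

(c) *$d^2L(x_0,v)>0$.*

*Then both conclusions of Theorem 4.1 hold.*

**Proof.** Let $v\in T(M,x_0)$, with $x_n=x_0+t_nu_n\in M$ as in Definition 2.2(a). Then $v\in T(Q,x_0)$. Also $(g(x_n)-g(x_0))/t_n\in\operatorname{cone}(-K-g(x_0))$ and $h(x_n)=h(x_0)=0$, whence $v\in C(S,x_0)$. The hypothesis therefore applies to every critical direction. On $M$ we have $\mu g\le0$ and $h=0$, so $(\lambda,L)$ is a minorant by (a). Theorem 4.1 applies with $F=L$. □
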